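# Network Assisted Factor Model Estimation with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Fan and Zhang showed that a logistic latent space network improves the estimation of the loadings in an approximate factor model with $p$ series and $T$ periods. We improve their rate and remove the need to know the link. We assume a fixed number $r$ of pervasive factors, a weakly dependent panel independent of the network, and an unknown increasing bi-Lipschitz link of Hölder smoothness $\beta\ge1$. For edge density $\rho$, network signal $v$ and $T\le p$, we estimate the loadings with mean squared error of order
$$\min\Big\{\frac1T,\ \frac1{p\rho v^2}+v^{-2/(2\beta+1)}(pT)^{-2\beta/(2\beta+1)}\Big\}.$$
The last term carries a logarithmic factor, which disappears under a fourth moment condition on the errors. The rate is minimax optimal for every $r\ge2$, and its exponent does not depend on $r$. For analytic links, including the logistic, the last term is $(pT)^{-1}$ up to logarithms. The optimal estimator involves an exhaustive search. A polynomial-time variant has a slower rate for rough links, but still improves the earlier bound in the logistic model.

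*Key words and phrases:* Approximate factor model, latent space model, minimax rate, unknown link.

## 1 Introduction

When a panel is short, its $p\times r$ loading matrix is hard to estimate. Zhao, Fan and Zhang (2024), henceforth ZFZ, add a network on the $p$ series whose log-odds are bilinear in the loadings. Their main result (Theorem 3, with general form Theorem S.1 in their supplement) bounds the mean squared error of a joint penalized likelihood estimator by
$$O_p\Big(\theta_{p,T}\frac{\log p}{T}+\frac1{pv^2}\Big).\tag{1.1}$$
Here $v$ measures the network signal. The factor $\theta_{p,T}$ depends on the sparsity of the error covariance, and by its definition
$$\theta_{p,T}\ge\{\log(p)/p+(\log(p)/T)^{1/2}\}^{1/2}.$$
The first term of (1.1) is therefore at least $(\log(p)/T)^{5/4}$. For a diagonal error covariance, their Theorem 4 lowers the exponent's cost but still contains $(\log(p)/T)^{3/2}$. Both results use the fact that the link is logistic.

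We treat the link as unknown. The network alone may then fail to identify the loading space, and the panel has to supply what is missing. We show that only one function of one variable has to be learned from the panel, whatever the number of factors. Under the assumptions of Section 3, this gives three results.

1. In the logistic model, the factor $\theta_{p,T}\log p$ in (1.1) can be replaced by a power of $\log p$ divided by $p$. This needs neither knowledge of the link nor sparsity of the error covariance.
2. For a link of smoothness $\beta\ge 1$, with $r\ge2$ and $T\le p$, we determine the minimax rate. In a dense network with strong signal it is $p^{-1}+(pT)^{-2\beta/(2\beta+1)}$. Ignorance of the link is thus free exactly when $T\gtrsim p^{1/(2\beta)}$.
3. A polynomial-time estimator attains the same form of bound, with exponent $2\beta/(2\beta+r+1)$.

Several related papers use a network together with node-level data. Yu et al. (2020) shrink loadings along Laplacian eigenvectors, and their bound contains a bias term determined by the observed network. Zhang, Xu and Zhu (2022), Li, Xu and Zhu (2024) and Chen, Tang and Du (2026) study latent positions shared by a network and a data matrix, with a specified link. Unknown links appear in the monotone matrix completion of Ganti, Balzano and Willett (2015) and in the network regression of Zeleneev (2026), where the targets are different. Gjorgjevski et al. (2024) regress node labels on a latent position graph, with exponents that depend on the latent dimension.

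Our construction borrows several known ideas. Projecting a panel on a sieve is due to Fan, Liao and Wang (2016), who use observed covariates. Weights that are independent of the errors follow Fan and Liao (2022), and our last step is linear aggregation (Nemirovski, 2000). The analysis of least squares on a net by local entropy goes back to Le Cam (1973) and Birgé (1983). Hu and Wang (2024) use sums of covariates over neighbors for community detection. What we add is a sieve that is linear in the inverse link, and a lower bound showing that its size is right.

Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 collects the lemmas. Sections 5–7 prove Theorems 1–3.

## 2 Model and Estimation

We observe
$$Y_t=Bf_t+e_t\in\mathbb R^p,\qquad t=1,\dots,T,$$
or in matrix form $Y=BF+\mathcal E$. The matrix $B=(b_1,\dots,b_p)^\top$ is nonrandom, and $r$ is fixed and known. The target is $B_0=B(FF^\top/T)^{1/2}$, which equals $B$ under the normalization $FF^\top=TI_r$ of ZFZ. The loss is
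$$\mathcal L(\widehat B)=\min_{O^\top O=I_r}p^{-1}\|\widehat BO-B_0\|_F^2 .$$

We also observe a symmetric adjacency matrix $A$ with zero diagonal, independent of $(F,\mathcal E)$. Its entries above the diagonal are independent Bernoulli variables with means $P_{ij}$, where
$$P_{ij}=\rho\,G(\Theta_{ij})\le 1,\qquad \Theta=J_pB\Omega B^\top J_p+\alpha\mathbf 1_p^\top+\mathbf 1_p\alpha^\top .\tag{2.1}$$
Here $J_p=I_p-\mathbf 1_p\mathbf 1_p^\top/p$, the matrix $\Omega$ is symmetric, and $\rho\in(0,1]$. All of $\rho,G,\Omega,\alpha$ are unknown. The model of ZFZ has $\rho=1$ and logistic $G$. Functions are applied to matrices entrywise.

Fix $M,K\ge1$ and put $L=4K^2$. Let $\mathcal G(K)$ be the set of functions on $[-M,M]$ whose values and difference quotients all lie in $[1/K,K]$. The estimator has three steps.

**Step I (splitting the panel).** Let $n=\lfloor T/5\rfloor$. For $k=1,2,3$, let $Y_{(k)}$ contain the periods $(2k-2)n+1,\dots,(2k-1)n$. Let $\widetilde V$ hold the $r$ leading left singular vectors of $Y_{(1)}$. For $k=2,3$, put $D_k=n^{-1}Y_{(k)}Y_{(k)}^\top\widetilde V$.

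**Step II (candidate spaces).** Let $\bar A$ be the observed edge density. Let $\widehat\rho$ be the smallest number $2^k$, $k\in\mathbb Z$, that is at least $\max\{\bar A,p^{-2}\}$. For $\varrho>0$ define
$$\mathcal Q(\varrho)=\{\varrho\, G'(\Theta'):\ G'\in\mathcal G(L),\ \Theta'\text{ symmetric},\ \operatorname{rank}\Theta'\le r+2,\ \max_{i,j}|\Theta'_{ij}|\le M\},$$
where primes here only distinguish candidates from the truth. Fix a maximal subset $\mathcal N(\varrho)\subset\mathcal Q(\varrho)$ whose points are at Frobenius distance at least $(p\varrho)^{1/2}$ from each other. Let $\widehat P$ minimize $\sum_{i<j}(A_{ij}-Q_{ij})^2$ over $Q\in\mathcal N(\widehat\rho)$.

Let $N\le p$ and $m\le2\log p$ range over the powers of two. Cut $[0,L]$ into $N$ equal intervals. Define $\mathcal S_{N,m}$ as the span of $\mathbf 1_p$ and the columns of all matrices
$$q(\widehat P/\widehat\rho)\,J_p\widetilde V,$$
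where $q$ is a polynomial of degree at most $m$ on each interval. The candidates are these spaces and $\mathbb R^p$.

**Step III (aggregation).** Project $D_2$ on each candidate space. Let $\Pi_*$ be the projection on the span of all the resulting columns. Let $\widehat\Pi$ be the projection on an $r$-dimensional space containing the columns of $\Pi_*D_3$. Take a singular value decomposition
$$\widehat\Pi Y/\sqrt T=\widehat U\widehat D\widehat Q^\top$$
with $r$ components, and set $\widehat B=\widehat U\widehat D$.

Only the search for $\widehat P$ is computationally hard. Replacing Step II by the following step gives a polynomial-time estimator, denoted by $\check B$.

**Step II′.** Let $\widetilde u_j^\top$ be the $j$th row of $\widetilde U=(\mathbf 1_p,\sqrt p\,J_p\widetilde V)$. Let $\widehat z_i$ be the point of $[-L,L]^{r+1}$ nearest to $(p\widehat\rho)^{-1}\sum_jA_{ij}\widetilde u_j$. Cut this cube into $N^{r+1}$ congruent cubes. Let $\mathcal S_{N,m}$ consist of the vectors $(q(\widehat z_i))_{i\le p}$, where $q$ is a polynomial of degree at most $m$ on each small cube. The candidates are again these spaces and $\mathbb R^p$.

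Both estimators use $r$, $M$ and $K$. Neither uses $\rho$, the signal strength or the smoothness of $G$.

## 3 Theoretical Results

Throughout, $p,T\to\infty$. The model parameters may change with $(p,T)$, while $r,M,K,K',\gamma,\beta$ stay fixed.

**Assumption 1.** For some $\gamma>0$:

(i) $Ee_tf_t^\top=0$, $\|Ee_te_t^\top\|_2\le M$, $Ee_{it}^8\le M$, and $\Pr(\|f_t\|_2>s)\le M\exp(-s^\gamma/M)$ for all $s>0$.

(ii) The strong mixing coefficients of $(f_t,e_t)$ satisfy $\mathfrak a(k)\le M\exp(-k^\gamma/M)$. Either $\log p=o(T^\gamma)$, or the pairs $(f_t,e_t)$ are independent over $t$.

(iii) The average of $Ef_tf_t^\top$ over any $T/6$ or more consecutive periods has smallest eigenvalue at least $1/M$.

This is a weak form of the tail and mixing conditions of Bai and Liao (2016), on which ZFZ build. We put $\Lambda=1$ if also $E(u^\top e_t)^4\le M$ for all unit vectors $u$. Otherwise we put $\Lambda=(\log p)^{3/\gamma}$.

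**Assumption 2.** $\max_i\|b_i\|_2\le M$, $\sigma_r^2(J_pB)\ge p/M$, $\max_{i,j}|\Theta_{ij}|\le M$, and $\sigma_r(\Omega)\ge v$ for some $v\in(0,1]$.

**Assumption 3.** $G\in\mathcal G(K)$ and $\|G\|_\beta\le K'$ for some $\beta\ge1$.

With $\ell=\lceil\beta\rceil-1$, the norm $\|G\|_\beta$ is the maximum of the sup norms of $G,\dots,G^{(\ell)}$ and the $(\beta-\ell)$-Hölder constant of $G^{(\ell)}$. We call $G$ *analytic* if $|(G^{-1})^{(k)}|\le (K')^{k+1}k!$ for all $k\ge0$. The logistic and probit links are analytic and satisfy Assumption 3 for every $\beta$, with suitable constants.

For $d\ge1$, define
$$\mathcal R_d=\min\Big\{\frac1T,\ \frac1{p\rho v^2}+\frac1{v^2}\Big(\frac{\Lambda v^2}{pT}\Big)^{2\beta/(2\beta+d)}\Big\}.$$

**Theorem 1.** *Under Assumptions 1–3,*
$$\mathcal L(\widehat B)=O_p(p^{-1}+\mathcal R_1).$$
*If $G$ is also analytic, then*
$$\mathcal L(\widehat B)=O_p\Big(\frac1p+\min\Big\{\frac1T,\ \frac1{p\rho v^2}+\frac{\Lambda\log^2p}{pT}\Big\}\Big).$$

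**Theorem 2.** *Under Assumptions 1–3, the polynomial-time estimator satisfies $\mathcal L(\check B)=O_p(p^{-1}+\mathcal R_{r+1})$.*

For the lower bound, let the $e_t$ be independent $N(0,I_p)$ vectors. Let $\iota_1,\dots,\iota_r$ be the coordinate vectors of $\mathbb R^r$. Take $f_t=(T/T_k)^{1/2}\iota_k$ when $t\equiv k \pmod r$, where $T_k$ is the number of such periods. Then $B_0=B$, and for large $M$ Assumption 1 holds with $\Lambda=1$. Given $\rho$ and $v$, let $\mathcal P$ be the set of all $(B,\Omega,\alpha,G)$ satisfying (2.1) and Assumptions 2 and 3.

**Theorem 3.** *Consider this Gaussian model with $r\ge2$. Let $M$ be large enough given $r$, and let $K,K'$ be large enough given $M$ and $\beta$. Then, for some $c>0$,*
$$\liminf_{p,T\to\infty}\ \inf_{\widetilde B}\ \sup_{\mathcal P}\ \Pr\{\mathcal L(\widetilde B)\ge c\,\mathcal R_1\}\ge\frac12,$$
*where the infimum is over all estimators based on $(Y,A)$. If $\rho v^2(pT/v^2)^{1/(2\beta+1)}\le T^2$, the same bound holds for every $r\ge1$, even with $\Omega$ fixed at $vI_r$.*

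Theorem 1 holds along every sequence of parameters, and hence uniformly over $\mathcal P$. When $T\le p$ we have $p^{-1}\le\mathcal R_1$. Thus $\mathcal R_1$ is the minimax rate for $r\ge2$ and $T\le p$.

The network improves on the rate $1/T$ exactly when $T\ll p\rho v^2$, whatever the smoothness. In that range, and with $\Lambda=1$, the nonparametric term of $\mathcal R_d$ is at most $1/(p\rho v^2)$ exactly when
$$T\ge\rho v^2(p\rho)^{d/(2\beta)} .$$
With $d=1$, this is the threshold above which the unknown link costs nothing. With $d=r+1$, it gives a range in which $\check B$ is also optimal.

We now return to the model of ZFZ. They measure covariance error by $\|X\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}X\Sigma^{-1/2}\|_F$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $\rho=1$, and $G$ is logistic and belongs to $\mathcal G(K)$. Then, for every $\varepsilon>0$,*
$$\mathcal L(\widehat B)=O_p\Big(\frac1{pv^2}+\frac{\Lambda\log^2p}{pT}\Big),\qquad \mathcal L(\check B)=O_p\Big(\frac1{pv^2}+\frac{p^\varepsilon}{pT}\Big).$$
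*Suppose also that $Ee_te_t^\top=\Sigma_{e0}\succeq I_p/M$, and put $\Sigma_{Y0}=B_0B_0^\top+\Sigma_{e0}$. Then, for any estimator $\widehat\Sigma_e$,*
$$\|\widehat B\widehat B^\top+\widehat\Sigma_e-\Sigma_{Y0}\|_{\Sigma_{Y0}}\le O_p\Big(\frac{1}{\sqrt p\,v^2}+\frac{\Lambda\log^2p}{\sqrt p\,T}\Big)+Mp^{-1/2}\|\widehat\Sigma_e-\Sigma_{e0}\|_F .$$

**Proof:** The first bound follows from Theorem 1. The second follows from Theorem 2. Indeed, it is immediate when $T\ge pv^2$. When $T<pv^2$, the nonparametric term of $\mathcal R_d$ is at most $\Lambda p^{2d/(2\beta+d)}/(pT)$, and we take $\beta$ large.

For the last bound we use the decomposition in Section S.5 of ZFZ. Let $D=\widehat BO-B_0$ with the optimal $O$. Then
$$\widehat B\widehat B^\top-B_0B_0^\top=DD^\top+DB_0^\top+B_0D^\top .$$
Since $\|\Sigma_{Y0}^{-1/2}B_0\|_2\le1$, this matrix has $\Sigma_{Y0}$-norm at most $M\sqrt p\,\mathcal L+2(M\mathcal L)^{1/2}$. Finally, $2\mathcal L^{1/2}\le\sqrt p\,\mathcal L+p^{-1/2}$. ∎

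Since $\theta_{p,T}\ge p^{-1/2}$, the corollary lowers the $\theta_{p,T}$ term in both bounds of Theorem S.1 of ZFZ by a power of $p$. For example, take $T\asymp p^{1/2}$ and $v\asymp1$. Then (1.1) is no smaller than $p^{-5/8}$, and their diagonal-case bound is no smaller than $p^{-3/4}$. Both of our estimators attain $p^{-1}$.

We do not claim that the covariance bound is optimal, or that $\mathcal R_1$ is attainable in polynomial time for all $T$. For $r=1$ or definite $\Omega$, we have a matching lower bound for all parameter values only in the range stated in Theorem 3.

## 4 Notation and Lemmas

The letters $c$ and $C$ denote positive constants that depend only on the fixed constants of Section 3. We write "w.h.p." for "with probability tending to one". For the three blocks, put
$$S_k=F_{(k)}F_{(k)}^\top/n,\qquad \xi_k=\mathcal E_{(k)}F_{(k)}^\top/n,\qquad Z_k=\mathcal E_{(k)}/\sqrt n .$$
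The index $k=0$ refers to the whole sample, with $T$ in place of $n$.

We use Davydov's (1968) inequality. If $X$ and $X'$ are measurable with respect to σ-fields with mixing coefficient $\mathfrak a$, and $1/s+1/s'<1$, then
$$|\operatorname{cov}(X,X')|\le C\mathfrak a^{1-1/s-1/s'}\|X\|_{L^s}\|X'\|_{L^{s'}}.\tag{4.1}$$

**Lemma 1.** *Under Assumption 1:*

*(i) The eigenvalues of $S_k$ lie in $[c,C]$ w.h.p. Moreover, $\|Z_k\|_F=O_p(\sqrt p)$, $\|Z_k\|_2=o_p(\sqrt p)$ and $\|\xi_k\|_F^2=O_p(p/T)$.*

*(ii) Let $k\in\{2,3\}$. Let $\Pi$ be an orthogonal projection determined by $A$ and the blocks before block $k$, with rank at most a nonrandom $\nu\ge1$. Then $\|\Pi\xi_k\|_F^2=O_p(\Lambda\nu/T)$ and $\|\Pi Z_k\|_F^2=O_p(\nu)$.*

**Proof:** The products $f_{at}f_{bt}$, $e_{it}e_{jt}$ and $e_{it}f_{at}$ have bounded fourth moments. By (4.1), their block averages have variance at most $C/T$. This gives the claims on $S_k$ and $\xi_k$. It also gives
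$$\|Z_k\|_2^2\le M+\|Z_kZ_k^\top-EZ_kZ_k^\top\|_F=O_p(1+p/\sqrt T).$$
Since $E\|Z_k\|_F^2\le Mp$, part (i) follows.

For (ii), we first show that $\|E\xi_k\xi_k^\top\|_2\le C\Lambda/T$. Fix a unit vector $u$ and an index $a\le r$, and put $X_t=(u^\top e_t)f_{at}$. It suffices to show that $\sum_{t'}|\operatorname{cov}(X_t,X_{t'})|\le C\Lambda$.

Under the fourth moment condition, $\|X_t\|_{L^3}\le C$, and (4.1) gives the claim. Otherwise we still have $\|X_t\|_{L^4}\le C\sqrt p$. With $s=(C_1\log p)^{1/\gamma}$ and $C_1$ large,
$$EX_t^2\le Ms^2+Cp\Pr(\|f_t\|_2>s)^{1/2}\le Cs^2 .$$
The lags up to $s$ contribute at most $Cs^3\le C\Lambda$. By (4.1), the remaining lags contribute at most $Cp\sum_{j>s}\mathfrak a(j)^{1/2}\le C$.

Now let $X$ be $\xi_k\xi_k^\top$ or $Z_kZ_k^\top$. Its entries have bounded second moments, and $|\Pi_{ij}|\le1$. The blocks are separated by $n$ periods. Conditioning on $A$ and applying (4.1) to each entry gives
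$$E\operatorname{tr}(\Pi X)\le\nu\|EX\|_2+Cp^2\mathfrak a(n)^{1/2}.$$
The last term is $o(1/T)$ by Assumption 1(ii). Markov's inequality completes the proof. ∎

**Lemma 2.** *Under Assumptions 1 and 2:*

*(i) $\|(I_p-\widetilde V\widetilde V^\top)B\|_F=o_p(\sqrt p)$. Both $\sigma_r(B^\top\widetilde V)$ and $\sigma_r(B^\top J_p\widetilde V)$ exceed $c\sqrt p$ w.h.p.*

*(ii) For $k=2,3$, there is an $r\times r$ matrix $W_k$ such that, w.h.p., $D_kW_k=B+\xi_kS_k^{-1}+R_k$ with $\|R_k\|_F=O_p(1)$.*

**Proof:** Put $X_k=Y_{(k)}/\sqrt n=BF_{(k)}/\sqrt n+Z_k$. Then
$$\|(I_p-\widetilde V\widetilde V^\top)X_1\|_2=\sigma_{r+1}(X_1)\le\|Z_1\|_2.$$
Hence $\|(I_p-\widetilde V\widetilde V^\top)BS_1^{1/2}\|_2\le2\|Z_1\|_2$, and Lemma 1(i) gives the first claim.

It follows that $B^\top J_pB=(B^\top J_p\widetilde V)(\widetilde V^\top B)+o_p(p)$ in spectral norm. Since $\|B\|_2\le M\sqrt p$, Assumption 2 gives the bound on $\sigma_r(B^\top J_p\widetilde V)$. The same argument applies with $I_p$ in place of $J_p$.

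For (ii), write
$$D_k=(BS_k+\xi_k)B^\top\widetilde V+X_kZ_k^\top\widetilde V,$$
and take $W_k=(S_kB^\top\widetilde V)^{-1}$. Then $\|W_k\|_2=O_p(p^{-1/2})$ and $\|X_k\|_2=O_p(\sqrt p)$. Also $\|Z_k^\top\widetilde V\|_F=O_p(1)$, by Lemma 1(ii) with $\Pi=\widetilde V\widetilde V^\top$. ∎

**Lemma 3.** *Suppose Assumptions 1 and 2 hold. Apply Step III to at most $C\log^2p$ candidate spaces that are determined by $(A,\widetilde V)$ and include $\mathbb R^p$. Then the loss is $O_p(p^{-1}+T^{-1})$.*

*Suppose further that one candidate, with a nonrandom index and projection $\Pi$, has dimension at most $\nu$ and satisfies $\|(I_p-\Pi)B\|_F^2=O_p(p\eta^2)$, where $\nu,\eta$ are nonrandom. Then the loss is*
$$O_p\Big(\frac1p+\eta^2+\frac{\Lambda(\nu+\log^2p)}{pT}\Big).$$

**Proof:** The columns of $\Pi D_2W_2$ lie in the range of $\Pi_*$. Those of $\Pi_*D_3W_3$ lie in the range of $\widehat\Pi$. Put $\Delta=\|(I_p-\widehat\Pi)B\|_F$. By Lemma 2(ii), w.h.p.,
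$$\|(I_p-\Pi_*)B\|_F\le\|(I_p-\Pi)B\|_F+C\|\Pi\xi_2\|_F+\|R_2\|_F,$$
$$\Delta\le\|(I_p-\Pi_*)B\|_F+C\|\Pi_*\xi_3\|_F+\|R_3\|_F .$$
The projection $\Pi_*$ has rank at most $C\log^2p$ and is determined by $A$ and the first two blocks. Lemma 1(ii) therefore gives
$$\Delta^2=O_p\{1+p\eta^2+\Lambda(\nu+\log^2p)/T\}.$$
Taking $\Pi=I_p$ and using $\|\xi_2\|_F^2=O_p(p/T)$ gives $\Delta^2=O_p(1+p/T)$. It remains to show that $p\mathcal L=O_p(1)(1+\Delta^2)$.

Let $P_B$ be the projection on the columns of $B$. It has the same rank as $\widehat\Pi$, so
$$\|\widehat\Pi-P_B\|_2=\|(I_p-\widehat\Pi)P_B\|_2\le C\Delta/\sqrt p .$$
Since $E\|P_BZ_0\|_F^2\le rM$ and $\|Z_0\|_F=O_p(\sqrt p)$, we obtain $\|\widehat\Pi Z_0\|_F=O_p(1)(1+\Delta)$.

Write $Y/\sqrt T=B_0Q^\top+Z_0$, where $Q=F^\top(FF^\top)^{-1/2}$ has orthonormal columns. Then
$$\|\widehat B\widehat Q^\top-B_0Q^\top\|_F\le\|(I_p-\widehat\Pi)B_0\|_F+\|\widehat\Pi Z_0\|_F=O_p(1)(1+\Delta).$$
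The square of the left side equals
$$\|\widehat B\|_F^2+\|B_0\|_F^2-2\operatorname{tr}(B_0^\top\widehat B\widehat Q^\top Q).$$
As $\widehat Q^\top Q$ is a contraction, the trace is at most the nuclear norm of $B_0^\top\widehat B$. That norm equals $\max_O\operatorname{tr}(B_0^\top\widehat BO)$. Hence the square is at least $p\mathcal L(\widehat B)$. ∎

**Lemma 4.** *Under Assumptions 2 and 3, if $p\rho\to\infty$, then w.h.p.*
$$\frac1{2K}\le\frac{\widehat\rho}\rho\le4K\qquad\text{and}\qquad\|\widehat P-P\|_F^2\le Cp\rho .$$

**Proof:** We have $E\bar A\in[\rho/K,K\rho]$ and $\bar A/E\bar A\to_p1$, which gives the first claim. Only a bounded number of values of $\widehat\rho$ are then possible. It suffices to treat the minimizer over $\mathcal N(\varrho)$ for each such nonrandom value $\varrho$. Note that $P\in\mathcal Q(\varrho)$, and put $\epsilon=(p\varrho)^{1/2}$. In Step I we count net points near $P$. In Step II we apply a union bound.

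**Step I:** We show that for $j\ge1$,
$$\#\{Q\in\mathcal N(\varrho):\|Q-P\|_F\le(j+1)\epsilon\}\le\exp\{Cp\log(2j)\}.\tag{4.2}$$
The class $\mathcal G(L)$ is bounded and uniformly Lipschitz. It therefore has an internal sup-norm net of radius $\epsilon/(8p\varrho)\ge cp^{-1/2}$ with at most $\exp(C\sqrt p)$ elements. Choose a representation $Q=\varrho G_Q(\Theta_Q)$ for each point in (4.2), and assign to it a net element $G^\circ$ nearest to $G_Q$. Then
$$\|Q-\varrho G^\circ(\Theta_Q)\|_F\le\epsilon/8 .$$
For two distinct points $Q_1,Q_2$ with the same $G^\circ$, the bi-Lipschitz property of $G^\circ$ gives
$$\frac{3\epsilon}{4L\varrho}\le\|\Theta_{Q_1}-\Theta_{Q_2}\|_F\le\frac{5Lj\epsilon}{\varrho}.$$
These differences have rank at most $2r+4$.

By Lemma 3.1 of Candès and Plan (2011), the $p\times p$ matrices of rank at most $k$ and unit Frobenius norm have a $\delta$-net of size at most $(9/\delta)^{(2p+1)k}$. Discretizing the norm as well, we find that at most $(Cj)^{Cp}$ points share a given $G^\circ$. This proves (4.2).

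**Step II:** Let $\|\cdot\|_u$ and $\langle\cdot,\cdot\rangle_u$ denote the norm and inner product over entries $i<i'$. By maximality, some $Q_0\in\mathcal N(\varrho)$ has $\|Q_0-P\|_F\le\epsilon$.

Consider $Q\in\mathcal N(\varrho)$ with $j\epsilon<\|Q-P\|_F\le(j+1)\epsilon$. The diagonal contributes at most $pL^2\varrho^2\le C\epsilon^2$ to $\|Q-P\|_F^2$. So if $j\ge j_0$ for a large constant $j_0$, and $Q$ fits $A$ at least as well as $Q_0$, then
$$2\langle A-P,Q-Q_0\rangle_u\ge\|Q-P\|_u^2-\|Q_0-P\|_u^2\ge j^2\epsilon^2/4 .$$
The inner product is a sum of independent centered terms. Each is bounded by $L\varrho$, and their total variance is at most $C\varrho j^2\epsilon^2$. Bernstein's inequality bounds the probability of this event by $\exp(-cj^2p)$.

By (4.2), the minimizer is farther than $j_0\epsilon$ from $P$ with probability at most
$$\sum_{j\ge j_0}\exp\{Cp\log(2j)-cj^2p\}.$$
This tends to zero when $j_0$ is large enough. ∎

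On the event of Lemma 4, put $G_*=(\rho/\widehat\rho)G$, which lies in $\mathcal G(L)$. Let $h=G_*^{-1}$, defined on the interval $\mathcal I=G_*([-M,M])\subset[0,L]$. Then
$$\Theta=h(P/\widehat\rho).$$
Repeated differentiation of $G_*\circ h=\mathrm{id}$, with the lower bound on the slope, shows that $\|h\|_\beta\le C$.

**Lemma 5.** *On the event of Lemma 4, let $m\ge\ell$. There is a piecewise polynomial $q$, as in Step II, such that*
$$|q(\widehat u)-h(u)|\le C(\delta+|\widehat u-u|)\qquad\text{for all }u\in\mathcal I,\ \widehat u\in[0,L],$$
*with $\delta=N^{-\beta}$. If $G$ is analytic, $N$ is a sufficiently large constant and $m\ge\log p$, we may take $\delta=1/p$.*

**Proof:** On an interval that meets $\mathcal I$, let $q$ be the Taylor polynomial of $h$ of degree $\ell$ at a common point. On any other interval, let $q$ be the value of $h$ at the nearest endpoint of $\mathcal I$.

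Let $u'$ be the point of $\mathcal I$ nearest to $\widehat u$. Then $|\widehat u-u'|\le|\widehat u-u|$ and $|h(u')-h(u)|\le L|\widehat u-u|$. If the interval containing $\widehat u$ misses $\mathcal I$, then $q(\widehat u)=h(u')$. Otherwise $u'$ lies in the same interval. There $q$ is $C$-Lipschitz and $|q(u')-h(u')|\le CN^{-\beta}$. This proves the first claim.

In the analytic case, $|h^{(k)}|\le C_1^{k+1}k!$ for a constant $C_1$. Take $N\ge eC_1L$ and use Taylor polynomials of degree $m$. The remainder is at most $C_1e^{-m}\le C_1/p$. The derivative of $q$ is bounded by $C_1^2\sum_{k\ge1} ke^{1-k}$. The same argument then applies. ∎

## 5 Proof of Theorem 1

If $T\ge p\rho v^2$, both minima in the theorem equal $1/T$, and Lemma 3 gives the result. We therefore assume $T<p\rho v^2$, so that $p\rho\to\infty$. In Step I we bound the distance from $B$ to a candidate space. In Step II we choose the candidate.

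**Step I:** Put $\Gamma=\Omega B^\top J_p\widetilde V$. By Lemma 2(i), $\|\Gamma^{-1}\|_2\le C/(v\sqrt p)$ w.h.p. Since $\mathbf 1_p^\top J_p=0$, equation (2.1) gives
$$\Theta J_p\widetilde V=J_pB\,\Gamma+\mathbf 1_p\alpha^\top J_p\widetilde V .$$
Hence, for some vector $w\in\mathbb R^r$,
$$B=h(P/\widehat\rho)\,J_p\widetilde V\,\Gamma^{-1}+\mathbf 1_pw^\top .\tag{5.1}$$
This identity is exact, so the estimation error of $\widetilde V$ causes no bias. Its right side is linear in the univariate function $h$.

Replace $h(P/\widehat\rho)$ in (5.1) by $q(\widehat P/\widehat\rho)$, with $q$ from Lemma 5. The resulting matrix has its columns in $\mathcal S_{N,m}$. Let $\Pi$ be the projection on this space. Lemmas 4 and 5 give, w.h.p.,
$$\frac1p\|(I_p-\Pi)B\|_F^2\le\frac{C}{p^2v^2}\|q(\widehat P/\widehat\rho)-\Theta\|_F^2\le C\Big(\frac{\delta^2}{v^2}+\frac1{p\rho v^2}\Big).\tag{5.2}$$
Moreover, $\dim\mathcal S_{N,m}\le1+rN(m+1)$.

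**Step II:** For fixed $d\ge1$, put $N_d=\{pT/(\Lambda v^2)\}^{1/(2\beta+d)}$. Since $T/v^2<p$, we have $\log^2p\ll N_d\le p$. Also,
$$\frac{N_d^{-2\beta}}{v^2}=\frac{\Lambda N_d^{\,d}}{pT}=\frac1{v^2}\Big(\frac{\Lambda v^2}{pT}\Big)^{2\beta/(2\beta+d)}.\tag{5.3}$$
Let $N$ be the largest power of two not exceeding $N_1$, and let $m\ge\ell$ be a fixed power of two. Combining (5.2) and (5.3) with both parts of Lemma 3 gives $\mathcal L(\widehat B)=O_p(p^{-1}+\mathcal R_1)$.

For an analytic link, take $N$ constant and $m\in[\log p,2\log p]$. Then $\delta=1/p$ and the dimension is $O(\log p)$. Lemma 3 gives the second assertion. ∎

## 6 Proof of Theorem 2

As in Section 5, we may assume $T<p\rho v^2$ and work on the event $1/(2K)\le\widehat\rho/\rho\le4K$. Step I shows that $\widehat z_i$ is close to a bi-Lipschitz function of a latent position. Step II inverts this function locally. Step III bounds the bias of the candidate spaces.

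**Step I:** Let $\bar b_i^\top$ be the $i$th row of $J_pB$. Put
$$u_j=(1,\bar b_j^\top)^\top,\qquad x_i=(\alpha_i,(\Omega\bar b_i)^\top)^\top .$$
Then $\Theta_{ij}=\alpha_j+u_j^\top x_i$, $\|u_j\|_2\le C$ and $p^{-1}\sum_ju_ju_j^\top\succeq I_{r+1}/M$. Consequently,
$$\|x_i-x_{i'}\|_2^2\le Mp^{-1}\sum_j(\Theta_{ij}-\Theta_{i'j})^2\le4M^3 .$$
On the convex hull $\mathcal X$ of the $x_i$, define
$$\Phi(x)=p^{-1}\sum_jG_*(\alpha_j+u_j^\top x)\,\widetilde u_j .$$
By convexity, the arguments of $G_*$ lie in $[-M,M]$. The columns of $\widetilde U$ have norm at most $\sqrt p$, so $\Phi(x)\in[-L,L]^{r+1}$.

Put $\epsilon_i=\|\widehat z_i-\Phi(x_i)\|_2$. Projection on the cube cannot increase this distance, so
$$\sum_i\epsilon_i^2\le(p\widehat\rho)^{-2}\|(A-P)\widetilde U\|_F^2 .$$
The matrix $A$ is independent of $\widetilde U$, and the entries within each row of $A$ are independent. Therefore $E\|(A-P)\widetilde U\|_F^2\le Cp^2\rho$, and
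$$\sum_i\epsilon_i^2=O_p(1/\rho).\tag{6.1}$$

Let $W=\operatorname{diag}(1,\widetilde V^\top B/\sqrt p)$. Then $\|W\|_2\le C$, and Lemma 2(i) gives $p^{-1}\sum_j\|W^\top\widetilde u_j-u_j\|_2^2=o_p(1)$. For weights $w_j\in[1/L,L]$, put $\Xi=p^{-1}\sum_jw_j\widetilde u_ju_j^\top$. Uniformly in the weights,
$$W^\top\Xi=p^{-1}\sum_jw_ju_ju_j^\top+o_p(1).$$
So w.h.p. every such matrix satisfies $\sigma_{\min}(\Xi)\ge c$. Taking the weights to be difference quotients of $G_*$ gives
$$\|\Phi(x)-\Phi(x')\|_2\ge c\|x-x'\|_2\qquad(x,x'\in\mathcal X).\tag{6.2}$$

**Step II:** Fix $x_0\in\mathcal X$. We claim that there is a polynomial map $q$ of degree at most $\ell$, with coefficients bounded by $C$, such that
$$\|x-x_0-q(\Phi(x)-\Phi(x_0))\|_2\le C\|x-x_0\|_2^\beta\qquad(x\in\mathcal X).\tag{6.3}$$
For $\beta=1$, take $q=0$.

For $\beta>1$, let $\Xi$ have as weights the derivatives of $G_*$ at $\alpha_j+u_j^\top x_0$. Put $y=x-x_0$ and $\zeta=\Xi^{-1}(\Phi(x)-\Phi(x_0))$. Taylor's formula for $G_*$ gives, in multi-index notation,
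$$\zeta=y+\sum_{2\le|a|\le\ell}c_ay^a+O(\|y\|_2^\beta),$$
with bounded coefficients. Since $y$ is bounded, for $1\le|a|\le\ell$ we get
$$\zeta^a=y^a+\sum_{|a|<|a'|\le\ell}c_{aa'}y^{a'}+O(\|y\|_2^\beta).$$
This system is triangular, has unit diagonal and has bounded coefficients. Solving it for the monomials of degree one proves (6.3).

**Step III:** In each occupied small cube, let $i_0$ be a node with the smallest $\epsilon_i$. By (6.2), every node $i$ in that cube satisfies
$$\|x_i-x_{i_0}\|_2\le C\min\{1,N^{-1}+\epsilon_i\}.$$
Apply (6.3) at $x_0=x_{i_0}$. The map $q$ is $C$-Lipschitz on $[-2L,2L]^{r+1}$, and $\beta\ge1$. Hence
$$\|x_i-x_{i_0}-q(\widehat z_i-\Phi(x_{i_0}))\|_2\le C(N^{-\beta}+\epsilon_i).$$

The loading $b_i$ is an affine function of $x_i$ whose linear part has norm $\|\Omega^{-1}\|_2\le1/v$. For a fixed $m\ge\ell$, the projection $\Pi$ on $\mathcal S_{N,m}$ therefore satisfies, by (6.1),
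$$p^{-1}\|(I_p-\Pi)B\|_F^2=O_p\Big(\frac{N^{-2\beta}}{v^2}+\frac1{p\rho v^2}\Big).$$
The dimension of this space is at most $CN^{r+1}$. Take $N$ to be the largest power of two not exceeding $N_{r+1}$. Lemma 3 and (5.3) complete the proof. ∎

## 7 Proof of Theorem 3

We use two families of hypotheses with a common structure. In Part I, a change of link hides a change of loadings. In Part II, the link is fixed and the loadings vary node by node.

**Common structure.** For $k=1,\dots,r$, let $\lfloor p/(2r)\rfloor$ *anchor* nodes have loading $\iota_k$. The remaining nodes, at least $p/2$ of them, are *free*. A free node has loading $s_i\iota_1$ with $s_i\in\{0,\tau\}$, where $\tau=O(T^{-1/2})$ is chosen below.

When all $s_i=0$, each of $0,\iota_1,\dots,\iota_r$ is the loading of a fixed positive fraction of the nodes. Since $\tau\to0$, we have $\sigma_r^2(J_pB)\ge cp$ under every hypothesis, with $c$ depending only on $r$.

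Take $\Omega=v\Omega_*$. For the first assertion, $\Omega_*$ is the permutation matrix that exchanges the first two coordinates. For the second, $\Omega_*=I_r$. Define $k_*$ by $\Omega_*\iota_1=\iota_{k_*}$, and set
$$\Theta_{ij}=b_i^\top\Omega b_j+a_i+a_j .$$
This has the form (2.1), because centering $B$ only changes the additive terms. Let $a_i=4$ on anchor group $k_*$, $a_i=-2$ on the other anchor groups, and $a_i\in[0,1]$ on the free nodes.

For a free node $i$ and a node $j$ in group $k_*$,
$$\Theta_{ij}=4+a_i+vs_i .\tag{7.1}$$
For two free nodes, $\Theta_{ij}=a_i+a_j+vs_is_j(\Omega_*)_{11}$. No other entry depends on the $s_i$. All entries outside (7.1) and its transpose lie in $[-4,3]\cup[8,9]$. We take $M\ge10$ and use the base link $G_0(\theta)=1/2+\theta/(4M)$.

The loss separates the hypotheses. Indeed, if $B$ and $B'$ are two of these loading matrices and $O$ is orthogonal, the anchor rows give $\|BO-B'\|_F\ge c\sqrt p\,\|O-I_r\|_F$. Hence
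$$\|B-B'\|_F\le\|BO-B'\|_F+\|B\|_2\|O-I_r\|_F\le C\|BO-B'\|_F .\tag{7.2}$$

The Kullback–Leibler divergence between the two panel laws is $T\|B-B'\|_F^2/2$. All edge probabilities below lie in $[\rho/4,3\rho/4]$. The divergence between the two network laws is therefore at most $C\rho^{-1}\sum_{i<j}(P_{ij}-P'_{ij})^2$.

In each Part, the hypotheses are indexed by $\omega\in\{0,1\}^D$ with $D\to\infty$. Each coordinate of $\omega$ switches $s_i$ between $0$ and $\tau$ on its own set of at least $cp/D$ nodes. We use two results from Tsybakov (2009).

- By his Lemma 2.9, there are at least $2^{D/8}$ nonzero vectors $\omega$ at Hamming distance at least $D/8$ from each other and from $0$.
- Suppose their divergences from the hypothesis $\omega=0$ are at most $(D\log 2)/128$. By his Theorem 2.5, for large $D$ every estimator errs by at least half the minimal separation, with probability at least $1/2$, under one of these hypotheses.

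By (7.2), that error corresponds to a loss of at least $c\tau^2$. It remains to choose $\tau$ so that the divergence condition holds. Below, $c_0$ is a small constant.

**Part I:** Put
$$D=\big\lfloor\min\{(pT/v^2)^{1/(2\beta+1)},\,p/2\}\big\rfloor,\qquad\tau^2=c_0D/(pT).$$
Then $v\tau\le c_0^{1/2}D^{-\beta}$.

For $l=1,\dots,D$, let $t_l=(l-1/2)/D$, and give $\lfloor p/(2D)\rfloor$ free nodes the values $a_i=t_l$ and $s_i=\tau\omega_l$. Any remaining free nodes have $a_i=s_i=0$. Let $\varphi$ be a smooth function supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Define
$$G_\omega(\theta)=G_0\Big(\theta-v\tau\sum_{l=1}^D\omega_l\,\varphi\big(D(\theta-4-t_l)\big)\Big).$$
The bumps have disjoint supports in $(4,5)$, and $v\tau D^\beta\le c_0^{1/2}$. For small $c_0$, the links $G_\omega$ therefore have uniformly bounded Hölder norms and slopes in $[1/(8M),3/(8M)]$. Assumption 3 holds for large $K$ and $K'$.

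Since $Dv\tau\le1/4$, we have
$$G_\omega(4+t_l+v\tau\omega_l)=G_0(4+t_l).$$
The edge probabilities corresponding to (7.1) thus do not depend on $\omega$. At all other entries of $\Theta$, the links $G_\omega$ and $G_0$ agree.

For the permutation matrix, $(\Omega_*)_{11}=0$. The law of the network is then the same under all hypotheses. The total divergence is at most $pT\tau^2/2=c_0D/2$.

For $\Omega_*=I_r$, only the probabilities between free nodes change, each by at most $\rho v\tau^2$. This adds at most
$$Cp^2\rho v^2\tau^4=Cc_0^2\,\rho v^2D^2/T^2\le Cc_0^2D$$
to the divergence, where the last step uses the extra condition in the theorem.

In both cases the divergence condition holds for small $c_0$. We obtain the lower bound
$$c\tau^2\asymp\min\Big\{\frac1T,\ \frac1{v^2}\Big(\frac{v^2}{pT}\Big)^{2\beta/(2\beta+1)}\Big\}.\tag{7.3}$$

**Part II:** Take $G=G_0$, $D=\lfloor p/2\rfloor$ and $\tau^2=c_0/(T+p\rho v^2)$. Let $a_i=0$ on all free nodes. Put $s_i=\tau\omega_i$ on $D$ of them and $s_i=0$ on the rest.

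Each edge probability changes by at most $\rho v\tau$. The total divergence is at most
$$Cp(T+p\rho v^2)\tau^2=Cc_0p .$$
For small $c_0$ and either choice of $\Omega_*$, we obtain the lower bound
$$c\tau^2\asymp\min\Big\{\frac1T,\ \frac1{p\rho v^2}\Big\}.\tag{7.4}$$

The sum of the right sides of (7.3) and (7.4) is at least $\mathcal R_1$. Using the family that gives the larger bound proves the theorem. ∎

## References

Bai, J. and Y. Liao (2016). Efficient estimation of approximate factor models via penalized maximum likelihood. *Journal of Econometrics 191*, 1–18.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 65*, 181–237.

Candès, E. J. and Y. Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory 57*, 2342–2359.

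Chen, Y., W. Tang, and J.-H. Du (2026). Adaptive weighting for statistical network estimation with proxy embeddings. arXiv:2607.05774.

Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications 13*, 691–696.

Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association 117*, 909–924.

Fan, J., Y. Liao, and W. Wang (2016). Projected principal component analysis in factor models. *Annals of Statistics 44*, 219–254.

Ganti, R., L. Balzano, and R. Willett (2015). Matrix completion under monotonic single index models. In *Advances in Neural Information Processing Systems 28*.

Gjorgjevski, M., N. Keriven, S. Barthelmé, and Y. De Castro (2024). Node regression on latent position random graphs via local averaging. arXiv:2410.21987.

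Hu, Y. and W. Wang (2024). Network-adjusted covariates for community detection. *Biometrika 111*, 1221–1240.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics 1*, 38–53.

Li, J., G. Xu, and J. Zhu (2024). High-dimensional factor analysis for network-linked data. arXiv:2403.17121.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Mathematics 1738*. Springer.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yu, L., Y. He, X. Zhang, and J. Zhu (2020). Network-assisted estimation for large-dimensional factor model with guaranteed convergence rate improvement. arXiv:2001.10955.

Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.

Zhang, X., G. Xu, and J. Zhu (2022). Joint latent space models for network data with high-dimensional node variables. *Biometrika 109*, 707–720.

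Zhao, Y., X. Fan, and B. Zhang (2024). Network assisted approximate factor model estimation (with supplementary material). *Statistica Sinica*, preprint SS-2024-0170, doi:10.5705/ss.202024.0170.
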